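\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Td}{\dot{\mathcal{T}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\one}{\boldsymbol{1}}

\title{Deriving the Neural Tangent Kernel of Arbitrary\\ Tree Architectures via a Single Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{soft tree} routes its input through differentiable splits, so an ensemble of such trees has a \emph{Neural Tangent Kernel} (NTK). Kanoh and Sugiyama found the limit of this kernel for every tree architecture and showed that it sees the architecture only through the depths of the leaves. Their proof first treats rule sets and then differentiates every root-to-leaf path at every node. We give a shorter proof of the full result that differentiates just one split. To each tree we attach two numbers, its output covariance and its mean NTK. Joining two trees under a new root adds their pairs and multiplies the sum by a fixed $2\times2$ matrix, so a leaf at depth $d$ contributes through the $d$-th power of that matrix. The kernels of rule sets, perfect binary trees, decision lists, and arbitrary trees all follow from this step.
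\end{abstract}

\section{Introduction}
\emph{Tree ensembles} are a standard tool for prediction on tabular data~\citep{breiman,xgboost}, and anyone who uses them has to choose a shape for the trees. The effect of this choice can be studied exactly for \emph{soft trees}~\citep{irsoy,kontschieder,frosst}, whose splits are differentiable and whose parameters are trained by gradient descent. For these models the number of trees plays the role of the width in the theory of the \emph{Neural Tangent Kernel} (NTK)~\citep{jacot}.

\citet{ks22} computed the limiting NTK of perfect binary trees by induction. In a second paper~\citep{ks23}, they proved the theorem that concerns us here: for any architecture, the limiting NTK is a sum of rule set kernels, one for each leaf. They later studied axis-aligned splits~\citep{ks24}. In~\citep{ks23} they describe induction as confined to perfect binary trees and replace it with a decomposition into root-to-leaf paths. To our knowledge, that is still the simplest available proof. However, it needs a preliminary theorem on rule sets, separate calculations for internal nodes and for leaves, and a signed product for every pair of a node and a leaf.

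In this paper, we show that induction does reach every architecture, and that it removes all three of these steps. We propagate the NTK together with the output covariance, a device borrowed from the layerwise analysis of neural networks~\citep{jacot,novak}. The kernel formulas are due to Kanoh and Sugiyama. What we contribute is their derivation:
\begin{itemize}[leftmargin=*]
\item \textbf{One split contains the whole calculation.}

A split acts on the two kernels by a $2\times2$ matrix that does not depend on the subtrees below it (Lemma~\ref{lem:split}).

\item \textbf{Rule sets and arbitrary trees are handled at once.}

Iterating the matrix proves the main theorem of~\citep{ks23}, including the closed form, for the same decision functions and inputs (Theorem~\ref{thm:main}). The only limit theorem used is the law of large numbers.

\item \textbf{The same step covers shared boundaries and infinite depth.}

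It remains valid for oblivious trees (Corollary~\ref{cor:share}), and the kernel of an infinitely deep decision list is a fixed point of it (Section~\ref{sec:list}).
\end{itemize}

\section{Preliminary}
We recall the model of~\citep{ks23}, written recursively as in~\citep{irsoy}, and then its NTK.

\subsection{Soft Trees}
\subsubsection{Internal nodes and leaves}
Let $\sigma:\R\to[0,1]$ be a continuous decision function that is symmetric about $(0,1/2)$, that is,
\begin{align}
\sigma(-p)=1-\sigma(p). \label{eq:sym}
\end{align}
A \emph{weak learner} is a parameterized function of $\bx\in\R^F$ built in finitely many steps as follows. It is the \emph{empty learner} $0$, which has no parameters; or a \emph{leaf}, whose output is its single parameter $\pi\in\R$; or a \emph{split}
\begin{align}
g(\bx)=\sigma(\bw^\top\bx)\,L(\bx)+\bigl(1-\sigma(\bw^\top\bx)\bigr)\,R(\bx), \label{eq:split}
\end{align}
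where $L$ and $R$ are weak learners with disjoint parameters and $\bw\in\R^F$ is a new parameter vector, which belongs to the root.

A \emph{soft tree} is a split in whose construction $0$ never occurs. Multiplying out Equation~\ref{eq:split} gives the sum of the leaf values weighted by the probabilities of reaching them, which is the definition in~\citep{ks23}, with the same parameters. A \emph{rule set} of depth $d$ is obtained from a leaf by $d$ splits with $R=0$, and so equals $\pi\prod_{n=1}^d\sigma(\bw_n^\top\bx)$.

The depth $d(\ell)$ of a leaf $\ell$ is the number of splits above it. We write $\Q(d)$ for the number of leaves of depth $d$, and $D$ for the largest depth.

\subsubsection{Aggregation}
An ensemble is $f=M^{-1/2}\sum_{m=1}^M f_m$, where $f_1,f_2,\dots$ are copies of one weak learner, each with its own parameters. At initialization, all scalar parameters are independent standard Gaussians.

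\subsection{Neural Tangent Kernel}
Fix any two inputs $\bx_i,\bx_j\in\R^F$, and let $\nabla$ denote the gradient of a model in all of its parameters. Since different copies have different parameters, the NTK of the ensemble at initialization is
\begin{align}
\widehat\Theta_0=\bigl\langle\nabla f(\bx_i),\nabla f(\bx_j)\bigr\rangle
=\frac1M\sum_{m=1}^M\bigl\langle\nabla f_m(\bx_i),\nabla f_m(\bx_j)\bigr\rangle. \label{eq:avg}
\end{align}
Here and below we omit the arguments $(\bx_i,\bx_j)$ of kernels. With $\bu$ a standard Gaussian vector in $\R^F$ and $\dot\sigma$ the derivative of $\sigma$, put
\begin{align*}
\Sigma=\bx_i^\top\bx_j,\qquad
\T=\E\bigl[\sigma(\bu^\top\bx_i)\sigma(\bu^\top\bx_j)\bigr],\qquad
\Td=\E\bigl[\dot\sigma(\bu^\top\bx_i)\dot\sigma(\bu^\top\bx_j)\bigr].
\end{align*}
As in~\citep{ks23}, we take $\Td$ to be defined: the two derivatives exist almost surely and their product is integrable. The kernel formula has no meaning otherwise, and we assume no further regularity. In particular, the scaled error function, sparsemax, and entmax are all allowed.

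\section{Theoretical Results}
Section~\ref{sec:split} describes the effect of one split, and Section~\ref{sec:any} iterates it. The complete proofs are in the Appendix.

\subsection{NTK for a Single Split}\label{sec:split}
The derivative of Equation~\ref{eq:split} in $\bw$ involves the outputs of $L$ and $R$, while the other derivatives involve their gradients. We therefore record both. Writing $g_k=g(\bx_k)$, define
\begin{align*}
\bv(g)=\begin{pmatrix}\E[g_ig_j]\\[2pt] \E\langle\nabla g_i,\nabla g_j\rangle\end{pmatrix},\qquad
\bA=\begin{pmatrix}\T&0\\ \Sigma\Td&\T\end{pmatrix},\qquad
\one=\begin{pmatrix}1\\1\end{pmatrix}.
\end{align*}
The empty learner has $\bv=\boldsymbol 0$. A leaf has $\bv=\one$, because $\E[\pi^2]=1$ and $\partial\pi/\partial\pi=1$.

\begin{lemma}\label{lem:split}
Let $g$ be the split in Equation~\ref{eq:split}. If the expectations in $\bv(L)$ and $\bv(R)$ converge absolutely, then so do those in $\bv(g)$, and
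\begin{align}
\bv(g)=\bA\bigl(\bv(L)+\bv(R)\bigr). \label{eq:rec}
\end{align}
\end{lemma}
The two subtrees enter only through a sum. They need not have the same shape or depth, which is why the induction is not tied to perfect binary trees.

\subsection{NTK for Rule Sets and Arbitrary Trees}\label{sec:any}
Under Equation~\ref{eq:rec}, each leaf starts with the vector $\one$ and collects one factor $\bA$ at every split above it. This yields the main result of~\citep{ks23}.

\begin{theorem}[{\citep[Theorems~2 and~3]{ks23}}]\label{thm:main}
Let $M\to\infty$. For rule sets of depth $d\ge1$, the kernel $\widehat\Theta_0$ tends to
\begin{align}
\Theta^{(d,\mathrm{Rule})}=d\,\Sigma\,\T^{d-1}\Td+\T^d. \label{eq:rule}
\end{align}
For soft trees of any architecture, it tends to
\begin{align}
\Theta^{(\mathrm{ArbitraryTree})}=\sum_{d=1}^D\Q(d)\,\Theta^{(d,\mathrm{Rule})}. \label{eq:tree}
\end{align}
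Both limits hold almost surely, and hence in probability.
\end{theorem}
A perfect binary tree has $\bv=(2\bA)^D\one$, whose second entry is the kernel $2^D\Theta^{(D,\mathrm{Rule})}$ of~\citep{ks22}. In general, an architecture is a way of bracketing the polynomial $\sum_d\Q(d)\bA^d$. For instance, the two non-isomorphic trees with $\Q(2)=2$ and $\Q(3)=4$ give
\begin{align*}
\bA\bigl(\bA(\one+2\bA\one)+\bA(\one+2\bA\one)\bigr)
\quad\text{and}\quad
\bA\bigl(2\bA\one+\bA(2\bA\one+2\bA\one)\bigr),
\end{align*}
and both equal $(2\bA^2+4\bA^3)\one$ by the distributive law.

The argument also tolerates parameter sharing. This gives a precise form of~\citep[Corollary~2]{ks23}, and includes the oblivious trees of~\citep{ks22}, in which all splits at one level use the same vector.

\begin{corollary}\label{cor:share}
Equation~\ref{eq:tree} remains valid if splits within a tree share parameter vectors, provided that no vector occurs twice on a root-to-leaf path and every leaf keeps its own parameter.
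\end{corollary}

\section{Case Study: Decision List}\label{sec:list}
A decision list of depth $D$ is a split between a leaf and a list of depth $D-1$, where a list of depth $0$ is a leaf. By Lemma~\ref{lem:split}, its vector satisfies $\bv_D=\bA(\one+\bv_{D-1})$ with $\bv_0=\one$. A fixed point $\bv_\infty=(K,\Theta)^\top$ of this recursion solves
\begin{align*}
K=\T(1+K),\qquad \Theta=\Sigma\Td(1+K)+\T(1+\Theta).
\end{align*}
Since $0\le\T\le\E[\sigma(\bu^\top\bx_i)]=1/2$, the solution is unique:
\begin{align*}
K=\frac{\T}{1-\T},\qquad \Theta=\frac{\Sigma\Td}{(1-\T)^2}+\frac{\T}{1-\T}.
\end{align*}
The only eigenvalue of $\bA$ is $\T$, so $\bv_D-\bv_\infty=\bA^D(\one-\bv_\infty)$ tends to zero. Thus $\Theta$ is the limit of the decision list kernels as $D\to\infty$, which recovers~\citep[Proposition~2]{ks23} without summing a series.

\section{Discussions}
{\bf Comparison with the path decomposition.}~
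Both proofs rest on independence, on the zero mean of the leaf values, and on Equation~\ref{eq:sym}. These ingredients were identified in~\citep{ks22,ks23}. We apply them to a single split instead of to whole paths, with the following savings.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
& \citep[Appendices A.1 and A.2]{ks23} & This paper\\
\midrule
Rule sets & separate theorem, proved first & the case $R=0$\\
Derivative formulas & four (node and leaf, for rules and trees) & one (Equation~\ref{eq:grad})\\
Leaf parameters & separate contribution to each kernel & the initial value $\one$\\
Products along paths & one for each node and leaf, with its moment & none\\
Left--right identities & two & one\\
\bottomrule
\end{tabular}
\end{center}

{\bf Analogy with layerwise recursions.}~
\citet{jacot} compute the NTK of a multi-layer perceptron by carrying it through the layers along with the covariance. The library of \citet{novak} assigns such an update to each network operation, including sums and products of independent branches. Lemma~\ref{lem:split} is an update of this kind for a soft split. It is linear and holds exactly for a single finite tree, so it can be solved by a matrix power, and the limit $M\to\infty$ is taken only once, at the end.

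{\bf Scope.}~
Theorem~\ref{thm:main} concerns the kernel at initialization. Its stability during training is a separate statement~\citep[Theorem~4]{ks23}, which we neither use nor reprove.

\section{Conclusions}
We have derived the limiting NTK of every soft tree architecture from the identity $\bv(g)=\bA(\bv(L)+\bv(R))$. The kernel depends only on the number of leaves at each depth because this identity is linear and the matrix is the same at every split.

\appendix
\numberwithin{equation}{section}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
For $k\in\{i,j\}$ write $s_k=\sigma(\bw^\top\bx_k)$, $\bar s_k=1-s_k$, and $\dot s_k=\dot\sigma(\bw^\top\bx_k)$. List the parameters of $g$ in three blocks: those of $L$, those of $R$, and $\bw$. Then, almost surely,
\begin{align}
g_k=s_kL_k+\bar s_kR_k,\qquad
\nabla g_k=\bigl(s_k\nabla L_k,\ \bar s_k\nabla R_k,\ \dot s_k(L_k-R_k)\bx_k\bigr). \label{eq:grad}
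\end{align}
The three blocks are independent. The outputs $L_k$ and $R_k$ have mean zero, since they are linear in the leaf values with bounded coefficients independent of those values. Hence, when we expand $g_ig_j$ and $\langle\nabla g_i,\nabla g_j\rangle$, every term is a product of independent integrable factors, and the terms containing $L_iR_j$ or $R_iL_j$ have mean zero. Replacing $\bw$ by $-\bw$ and using Equation~\ref{eq:sym} gives $\E[\bar s_i\bar s_j]=\E[s_is_j]=\T$. What remains is
\begin{align*}
\E[g_ig_j]&=\T\,\E[L_iL_j+R_iR_j],\\
\E\langle\nabla g_i,\nabla g_j\rangle
&=\Sigma\Td\,\E[L_iL_j+R_iR_j]+\T\,\E\bigl[\langle\nabla L_i,\nabla L_j\rangle+\langle\nabla R_i,\nabla R_j\rangle\bigr].
\end{align*}
These are the two rows of Equation~\ref{eq:rec}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For every weak learner $g$, the expectations in $\bv(g)$ converge absolutely and
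\begin{align}
\bv(g)=\sum_{\text{leaves }\ell\text{ of }g}\bA^{d(\ell)}\one.
\end{align}
Indeed, this holds for the empty learner and for a leaf, and Lemma~\ref{lem:split} carries it through a split, which raises every depth by one. So a rule set of depth $d$ has $\bv=\bA^d\one$, and a tree has $\bv=\sum_d\Q(d)\bA^d\one$. Since $(\bA-\T\boldsymbol I)^2=0$, the binomial theorem gives
\begin{align*}
\bA^d=\begin{pmatrix}\T^d&0\\ d\,\Sigma\,\T^{d-1}\Td&\T^d\end{pmatrix},
\end{align*}
so the second entries of these two vectors are Equations~\ref{eq:rule} and~\ref{eq:tree}. Finally, Equation~\ref{eq:avg} is an average of $M$ i.i.d.\ integrable variables whose mean is the second entry of $\bv(f_1)$. By the strong law of large numbers, it converges almost surely to that entry.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:share}}
\begin{proof}
The hypothesis passes to subtrees, so it suffices to check Lemma~\ref{lem:split}. The root vector $\bw$ occurs in neither $L$ nor $R$, and is therefore still independent of the pair $(L,R)$. Two things change: $L$ and $R$ may be dependent, and $\langle\nabla g_i,\nabla g_j\rangle$ gains the terms
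\begin{align*}
s_i\bar s_j\langle\nabla_{\bw'}L_i,\nabla_{\bw'}R_j\rangle
\quad\text{and}\quad
\bar s_is_j\langle\nabla_{\bw'}R_i,\nabla_{\bw'}L_j\rangle
\end{align*}
for each vector $\bw'$ shared by $L$ and $R$. Let $P=\sum_\ell|\pi_\ell|$. The new terms are bounded in absolute value by $P^2|\Sigma\,\dot\sigma(\bw'^\top\bx_i)\dot\sigma(\bw'^\top\bx_j)|$, and $L_iR_j$ and $R_iL_j$ by $P^2$. As $P$ is independent of all split vectors, every term involving both $L$ and $R$ is integrable. Each such term changes sign when all leaf values of $L$ are negated, so its mean is zero. The other terms are as before.
\end{proof}

\end{document}
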